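# Constrained Markov Decision Processes: State-wise Mixed Policies without Doeblin's Condition

Claude

*Autonomous unpublished manuscript*

## 1. Preface

Kurano and Huang [9] maximize the average reward of a Markov decision process (MDP) on compact spaces under $k$ sample path constraints. They reduce the problem to a linear program LP\* and obtain $\epsilon$-optimal stationary policies that mix finitely many actions in each state. They assume that every stationary policy induces a one-ergodic chain satisfying Doeblin's condition. We ask what is really needed for these conclusions.

For compact, weakly continuous models whose action sets vary continuously with the state, the answer involves no recurrence.

- If the reward level and the $k$ constraints can be met strictly from every initial state, by policies with arbitrary memory, then from each initial law they can be met almost surely by a stationary policy using at most $k+1$ actions per state (Theorem 4.1).
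- Such policies approach the value of LP\*, for all continuous data satisfying Slater's condition and all initial laws, **if and only if** the value of every unconstrained problem with continuous reward is independent of the initial state (Theorem 5.1).

In these two results the policy may depend on the initial law. If the condition of Theorem 5.1 holds for the model with mixed actions, one policy serves all initial laws (Theorem 5.2). Section 6 shows that $k+1$ is best possible, and that without any such hypothesis stationary policies can lose the whole reward.

The closest earlier result is that of Ross and Varadarajan [14], who found nearly optimal stationary policies for finite communicating MDPs. For other finite models see [3], [13], [17]. On infinite spaces, pathwise average objectives can require memory [12]. The linear programming theory on general spaces ([7], [10], [16]) produces a policy together with an invariant initial law. As far as we know, it reaches sample path constraints only through recurrence or ergodicity hypotheses. Sufficiency of $k+1$ actions per state is known for expected discounted criteria [6]; see [5] for absorbing models.

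We start from the classical disintegration of a discounted occupation measure [2], and we control the resulting policy over an infinite horizon. Bounding an exponential moment by a Dirichlet form is a familiar method for Markov chains ([8], [15]), and Mathieu [11] uses bounded cycles in a related way. Here the form is evaluated along a different, history-dependent process, so no invariant measure is required.

## 2. Formulation

Let $S$ be the state space, $A(x)\subset A$ the nonempty set of admissible actions, and $\Gamma=\{(x,a):a\in A(x)\}$. Except in Section 3, we assume:

(i) $S$ and $A$ are compact metric spaces;

(ii) $A(x)$ is compact, and continuous in $x$ for the Hausdorff metric;

(iii) the law of motion $Q(\cdot|x,a)$ is weakly continuous on $\Gamma$;

(iv) the reward $r$ and the costs $c_1,\dots,c_k$ are continuous on $\Gamma$.

The continuity in (ii) is not stated in [9]. It holds if $A(x)\equiv A$, and Example 6.2 shows that Theorem 4.1 needs it.

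Policies are Borel measurable, and may be randomized and history-dependent. An initial law $\nu$ and a policy $\pi$ determine the law $P_\nu^\pi$ of the states and actions $(X_t,\Delta_t)_{t\ge0}$. Put
$$\mathcal F_t=\sigma(X_0,\Delta_0,\dots,X_t),\qquad \Sigma_T(g)=\sum_{t=0}^{T-1}g(X_t,\Delta_t),\qquad Qw(x,a)=\int w(y)\,Q(dy|x,a).$$

We identify a stationary policy with its kernel $\Psi(da|x)$. Following [9], it is *$l$-state-wise mixed* ($l$-s.m.) if
$$\Psi(\cdot|x)=\sum_{j=1}^l p_j(x)\,\delta_{f_j(x)}$$
with Borel weights $p_j$ and Borel selectors $f_j(x)\in A(x)$. Define
$$R(\nu,\pi)=\operatorname{ess\,inf}\,\liminf_{T}\frac{\Sigma_T(r)}T,\qquad C_i(\nu,\pi)=\operatorname{ess\,sup}\,\limsup_{T}\frac{\Sigma_T(c_i)}T,$$
and let $U_\alpha$ be the set of pairs with $C_i(\nu,\pi)\le\alpha_i$ for $i=1,\dots,k$.

**Problem (A).** Maximize $R(\nu,\pi)$ over $(\nu,\pi)\in U_\alpha$.

Write $(g,\mu)=\int g\,d\mu$. Let $P^{(0)}$ be the compact convex set of probability measures $\mu$ on $\Gamma$ with $(Qw-w,\mu)=0$ for all $w\in C(S)$.

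**LP\*.** Maximize $(r,\mu)$ over $\mu\in P^{(0)}$ with $(c_i,\mu)\le\alpha_i$ for $i=1,\dots,k$.

Let $\rho^*$ be its value. As in [9, Lemma 3.1],
$$R(\nu,\pi)\le\rho^*\qquad\text{for all }(\nu,\pi)\in U_\alpha.\tag{2.1}$$
Indeed, by the martingale law of large numbers, almost surely $\Sigma_T(Qw-w)/T\to0$ for all $w$ in a countable dense subset of $C(S)$. So on almost every path, each limit point of the empirical measures is feasible for LP\* and has reward at least $R(\nu,\pi)$.

## 3. From history-dependent to stationary policies

In this section $S$ and $A$ are arbitrary Borel spaces, $Q$ is a Borel kernel, and $\Gamma$ is a Borel set admitting a Borel selector.

Let $g$ be bounded and Borel on $\Gamma$. A *corrector of size $B$* for $g$ under $(\nu,\pi)$ is a sequence of $\mathcal F_t$-measurable variables $V_t\in[0,B]$ such that
$$E_\nu^\pi[\,g(X_t,\Delta_t)+V_{t+1}\mid\mathcal F_t\,]\le V_t\qquad(t\ge0).\tag{3.1}$$
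In particular, $E_\nu^\pi\Sigma_T(g)\le B$ for all $T$.

Fix $(\nu,\pi)$ and $0<\beta<1$. Disintegrate the discounted occupation measure as
$$\mu_\beta:=(1-\beta)\sum_{t\ge0}\beta^tP_\nu^\pi\big((X_t,\Delta_t)\in\cdot\big)=m(dx)\,\Phi(da|x),\tag{3.2}$$
where $\Phi$ is a stationary policy. Norms and inner products below are those of $L^2(m)$.

**Lemma 3.1.** *Suppose $|g|\le1$ and $g$ has a corrector of size $B$. Put $K=2B+1$ and, for $0<\eta\le\frac12$,*
$$Mw(x)=\int\big(1+\eta g(x,a)\big)\,Qw(x,a)\,\Phi(da|x).$$
*Then every bounded Borel $w\ge0$ satisfies $\beta\langle w,Mw\rangle\le(1+\eta^2K^2/2)\|w\|^2$.*

**Proof.** We compute under the original policy $\pi$. Write $[\xi_t]=(1-\beta)\sum_{t\ge0}\beta^tE_\nu^\pi\xi_t$. Put $w_t=w(X_t)$, $g_t=g(X_t,\Delta_t)$, $w_{-1}=g_{-1}=0$, and
$$D=[(w_t-w_{t-1})^2]^{1/2}.$$
Then $[w_t^2]=\|w\|^2$ and $[w_{t-1}^2]=\beta\|w\|^2$. By (3.2),
$$\beta\langle w,Mw\rangle=[w_{t-1}w_t]+\eta\beta[g_tw_t^2]+\eta[g_{t-1}w_{t-1}(w_t-w_{t-1})].\tag{3.3}$$
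The first bracket equals $\frac12\big((1+\beta)\|w\|^2-D^2\big)$. The third is at most $\|w\|D$ by the Cauchy–Schwarz inequality.

For the second, multiply (3.1) by $w_t^2$. Since $V_t\ge0$ and $a^2-b^2\le2a(a-b)$,
$$[g_tw_t^2]\le[V_tw_t^2]-\beta^{-1}[V_tw_{t-1}^2]\le[V_t(w_t^2-w_{t-1}^2)]\le2B\|w\|D.\tag{3.4}$$
Thus (3.3) is at most $\|w\|^2-D^2/2+\eta K\|w\|D$. Maximizing over $D$ gives the assertion. ∎

The next lemma is a measurable form of Carathéodory's theorem. Inequalities between vectors are coordinatewise, and $0\cdot\infty=0$.

**Lemma 3.2.** *Let $G\subset S$, $\psi:\Gamma\to[0,\infty]^d$ and $b:G\to\mathbb R^d$ be Borel. If a stationary policy $\Phi$ satisfies*
$$\int\psi(x,a)\,\Phi(da|x)<b(x)\qquad(x\in G),$$
*then so does some $d$-s.m. policy.*

**Proof.** We use the theorem of Blackwell and Ryll-Nardzewski [1]: a Borel set whose sections all have positive measure under a Borel probability kernel contains the graph of a Borel map.

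For an open box $C\subset\mathbb R^d$ with rational corners, let $S_C$ be the Borel set of $x$ with $\Phi(\{a:\psi(x,a)\in C\}|x)>0$. The theorem gives a Borel selector $f_C$ with $\psi(x,f_C(x))\in C$ on $S_C$. Off $S_C$, let $f_C$ be a fixed selector.

Fix $x\in G$. The support of the law of $\psi(x,\cdot)$ under $\Phi(\cdot|x)$ lies in the closure of the points $\psi(x,f_C(x))$, where $C$ ranges over the boxes with $x\in S_C$. Its mean therefore lies in their closed convex hull. So some polytope spanned by finitely many of these points contains a point $y<b(x)$.

Move $y$ in the direction $-(1,\dots,1)$ as far as the polytope allows. The resulting point lies in a supporting hyperplane, so it is a convex combination of at most $d$ vertices. Because the inequality is strict, the weights can be replaced by rational ones.

There are only countably many choices of $d$ selectors $f_C$ and rational weights, and each works on a Borel set. At $x\in G$ take the first choice that works. Off $G$ take a fixed selector. ∎

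**Theorem 3.1.** *Let $g_1,\dots,g_d:\Gamma\to[-1,1]$ be Borel, each with a corrector of size $B$ under $(\nu,\pi)$. Let $K=2B+1$, $0<\gamma\le\frac14$ and $\beta=e^{-\gamma}$. Then, both for $\Psi=\Phi$ of (3.2) and for some $d$-s.m. policy $\Psi$,*
$$P_\nu^\Psi\Big(\sup_{T\ge0}\big\{\Sigma_T(g_i)-3K\sqrt\gamma\,T\big\}>y\Big)\le3\gamma^{-3/2}e^{-y\sqrt\gamma/K}\tag{3.5}$$
*for all $i$ and $y>0$. In particular, $\limsup_T\Sigma_T(g_i)/T\le3K\sqrt\gamma$ almost surely.*

The constants do not depend on $S$, $Q$, $\nu$ or $d$.

**Proof.** Take $\eta=\sqrt\gamma/K$, and let $M_i$ be the operator of Lemma 3.1 for $g_i$. Then $\langle w,M_iw\rangle\le e^{3\gamma/2}\|w\|^2$ for bounded $w\ge0$. Define, everywhere on $S$,
$$u_i=\sum_{j\ge0}e^{-2\gamma j}M_i^j1,\qquad\text{so that}\qquad u_i=1+e^{-2\gamma}M_iu_i.$$
Each partial sum $w$ is bounded and satisfies $0\le w\le1+e^{-2\gamma}M_iw$. Hence
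$$\|w\|^2\le\|w\|+e^{-\gamma/2}\|w\|^2.$$
By monotone convergence, $\|u_i\|\le(1-e^{-\gamma/2})^{-1}$. Now $(1-\beta)\nu\le m$, and $1-e^{-s}\ge7s/8$ for $0\le s\le\frac14$. Therefore
$$\int u_i\,d\nu\le(1-\beta)^{-1/2}\|u_i\|\le3\gamma^{-3/2}.\tag{3.6}$$

Let $G$ be the set where all the $u_i$ are finite, so that $\nu(G)=1$. The inequalities
$$\int\big(1+\eta g_i(x,a)\big)\,Qu_i(x,a)\,\Psi(da|x)<e^{2\gamma}u_i(x)\qquad(x\in G,\ 1\le i\le d)\tag{3.7}$$
hold for $\Psi=\Phi$. By Lemma 3.2 they also hold for some $d$-s.m. policy.

Under any policy satisfying (3.7), the process stays in $G$ almost surely, since the left sides are finite and $1+\eta g_i\ge\frac12$. Consequently
$$Z_T=e^{-2\gamma T}u_i(X_T)\prod_{t<T}\big(1+\eta g_i(X_t,\Delta_t)\big)$$
is a nonnegative supermartingale. We have $u_i\ge1$, and $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. Thus
$$\log Z_T\ge\eta\Sigma_T(g_i)-(\eta^2+2\gamma)T\ge\eta\big(\Sigma_T(g_i)-3K\sqrt\gamma\,T\big).$$
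The maximal inequality for nonnegative supermartingales and (3.6) give (3.5). ∎

## 4. State-wise mixed stationary policies

We return to assumptions (i)–(iv). For $g\in C(\Gamma)$ put $v_T(x;g)=\inf_\pi E_x^\pi\Sigma_T(g)$. By finite-horizon dynamic programming,
$$v_0=0,\qquad v_{T+1}(x;g)=\min_{a\in A(x)}\{g+Qv_T\}(x,a),$$
and one nonrandomized Markov policy attains $v_T(x;g)$ for all $x$. By (ii) and (iii), $v_T$ is continuous in $x$. Also $|v_T(x;g)-v_T(x;g')|\le T\|g-g'\|_\infty$.

Let $g=(g_0,\dots,g_k)$ be continuous on $\Gamma$, and let $\Theta$ be the simplex of probability vectors in $\mathbb R^{k+1}$.

**Theorem 4.1.** *The following are equivalent.*

(a) *For every $x\in S$ and $\theta\in\Theta$ there is $T\ge1$ with $v_T(x;\theta\cdot g)<0$.*

(b) *For every $x\in S$ there is a policy $\pi$ such that $\limsup_T\Sigma_T(g_i)/T<0$ for all $i$, $P_x^\pi$-almost surely.*

(c) *There are $\epsilon,\lambda,C>0$ such that every initial law $\nu$ admits a $(k+1)$-s.m. policy $\Psi$ with*
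$$P_\nu^\Psi\Big(\sup_T\{\Sigma_T(g_i)+\epsilon T\}>y\Big)\le Ce^{-\lambda y}\qquad(y>0,\ 0\le i\le k).$$

For the proof we build correctors in two lemmas. The first plays finite-horizon solutions in rounds, a device used for finite models in [4].

**Lemma 4.1.** *Suppose that for every $x$ there is $T\ge1$ with $\max_\theta v_T(x;\theta\cdot g)<0$. Then there are $\epsilon>0$, $B<\infty$ and a policy $\pi$ such that, for every $\nu$, each $g_i+\epsilon$ has a corrector of size $B$ under $(\nu,\pi)$.*

**Proof.** The functions $\min_{1\le T\le N}\max_\theta v_T(x;\theta\cdot g)/T$ are continuous in $x$ and decrease with $N$. By compactness, one of them is less than some $-\epsilon<0$ on all of $S$. Fix this $N$ and replace each $g_i$ by $g_i+\epsilon$. For each $x$ there is still a $T\le N$ with
$$v_T(x;\theta\cdot g)<0\qquad\text{for all }\theta\in\Theta.\tag{4.1}$$

For $T\le N$ and rational $\theta$, fix a nonrandomized Markov policy $\sigma^{T,\theta}$ attaining $v_T(\cdot\,;\theta\cdot g)$. A *plan* consists of a length $T\le N$ and a finite rational mixture of the policies $\sigma^{T,\theta}$. By Bayes' rule, such a mixture is realized by one policy for all initial states. There are countably many plans.

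We claim that at each $x$ some plan has $E_x\Sigma_T(g_i)<0$ for all $i$. Take $T$ as in (4.1), and let $y_\theta$ be the vector $E_x\Sigma_T(g)$ under $\sigma^{T,\theta}$. If the claim fails, the convex hull of the $y_\theta$ misses the open negative orthant. Separation gives $\bar\theta\in\Theta$ with $\bar\theta\cdot y_\theta\ge0$ for all rational $\theta$. But as $\theta\to\bar\theta$,
$$\bar\theta\cdot y_\theta=v_T(x;\theta\cdot g)+o(1)\longrightarrow v_T(x;\bar\theta\cdot g)<0.$$
This proves the claim.

Let $\pi$ work in rounds. At the start of a round it takes the first plan having the claimed property at the current state, and follows that plan to its end. This choice is Borel.

Let $\tau(t)$ be the first starting time of a round strictly after $t$. It is $\mathcal F_t$-measurable, and $\tau(t)\le t+N$. Fix $i$, let $L=\max_j\|g_j\|_\infty$, and put
$$Y_t=E\Big[\sum_{s=t}^{\tau(t)-1}g_i(X_s,\Delta_s)\Bigm|\mathcal F_t\Big],\qquad V_t=NL+Y_t\,1\{\text{no round starts at }t\}.$$
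Then $0\le V_t\le2NL$. Since $Y_t<0$ when a round starts at $t$,
$$E[g_i(X_t,\Delta_t)+V_{t+1}\mid\mathcal F_t]=NL+Y_t\le V_t.\qquad∎$$

**Lemma 4.2.** *The conclusion of Lemma 4.1 holds under condition* (a).

**Proof.** Fix $\theta$ and apply Lemma 4.1 to the single function $\theta\cdot g$. This gives $B_\theta$ and $\epsilon_\theta>0$ with $v_T(x;\theta\cdot g)\le B_\theta-\epsilon_\theta T$ for all $x$ and $T$. Hence
$$v_T(x;\theta'\cdot g)\le B_\theta-\epsilon_\theta T/2$$
for all $x$, all $T$ and all $\theta'$ in a neighbourhood of $\theta$. Finitely many such neighbourhoods cover $\Theta$. So the hypothesis of Lemma 4.1 holds for $g$ with any sufficiently large $T$. ∎

**Proof of Theorem 4.1.** Clearly (c) implies (b), and (b) implies (a) by Fatou's lemma.

Assume (a). Lemma 4.2 gives correctors for the functions $g_i+2\epsilon$, for some $\epsilon>0$, of a size independent of $\nu$. Choose $L\ge1$ bounding these functions in absolute value. Apply Theorem 3.1 to $(g_i+2\epsilon)/L$, with $d=k+1$ and $\gamma$ so small that $3KL\sqrt\gamma\le\epsilon$. Then (3.5) gives (c). ∎

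The next corollary assumes no communication between states. Put
$$\underline\rho=\inf_{x\in S}\ \sup\{R(\delta_x,\pi):(\delta_x,\pi)\in U_\alpha\}.$$

**Corollary 4.1.** *Suppose that for each $x$ some policy has $C_i(\delta_x,\pi)<\alpha_i$ for all $i$. Then for every $\nu$ and $\epsilon>0$ there is a $(k+1)$-s.m. policy $\Psi$ with $(\nu,\Psi)\in U_\alpha$ and $R(\nu,\Psi)\ge\underline\rho-\epsilon$.*

**Proof.** Take $g_0=\underline\rho-\epsilon-r$ and $g_i=c_i-\alpha_i$. At $x$, choose a feasible policy with reward above $\underline\rho-\epsilon/2$, and a strictly feasible policy. Average their vectors $E_x\Sigma_T(g)$, giving a small positive weight to the second. By Fatou's lemma, all coordinates of the average are negative for large $T$. Hence (a) holds, and (c) gives the result. ∎

## 5. Equivalence with the linear program

For $h\in C(\Gamma)$ put
$$J(x;h)=\sup_\pi\limsup_T\frac{E_x^\pi\Sigma_T(h)}T,\qquad\rho(h)=\max_{\mu\in P^{(0)}}(h,\mu).$$
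We have
$$\sup_xJ(x;h)=\rho(h).\tag{5.1}$$
Indeed, limit points of expected empirical measures lie in $P^{(0)}$, which gives one inequality. For the other, disintegrate a maximizer as $m(dx)\Phi(da|x)$. Then $E_m^\Phi\Sigma_T(h)=T\rho(h)$, and Fatou's lemma applies.

**Assumption C.** For every $h\in C(\Gamma)$, the function $J(\cdot\,;h)$ is constant.

By (5.1), Assumption C implies, for $g\in C(\Gamma)$:
$$\text{if }\min_{\mu\in P^{(0)}}(g,\mu)<0,\text{ then for every }x\text{ there is }T\text{ with }v_T(x;g)<0.\tag{5.2}$$

*Slater's condition* means that some $\mu\in P^{(0)}$ has $(c_i,\mu)<\alpha_i$ for all $i$. It takes the place of Assumption 2 of [9].

**Theorem 5.1.** *Assumption C is necessary and sufficient for the following property.*

*For every $k$, all continuous $r,c_1,\dots,c_k$ and all $\alpha$ satisfying Slater's condition, every initial law $\nu$ and every $\epsilon>0$, there is a $(k+1)$-s.m. policy $\Psi$ with*
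$$(\nu,\Psi)\in U_\alpha,\qquad R(\nu,\Psi)\ge\rho^*-\epsilon.\tag{5.3}$$

*In that case Problem* (A) *has value $\rho^*$ for such data, and $(\nu,\Psi)$ is an $\epsilon$-optimal pair.*

**Proof.** Suppose Assumption C holds, and put
$$g_0=\rho^*-\epsilon-r,\qquad g_i=c_i-\alpha_i\quad(1\le i\le k).\tag{5.4}$$
Mixing a solution of LP\* with a small multiple of a Slater measure gives $\mu\in P^{(0)}$ with $(g_i,\mu)<0$ for all $i$. By (5.2), condition (a) of Theorem 4.1 holds, and (c) gives (5.3). The last assertion follows from (2.1).

Conversely, take $r=h$, $c_1=0$, $\alpha_1=1$ and $\nu=\delta_x$. By (5.3) and Fatou's lemma, $J(x;h)\ge\rho(h)-\epsilon$ for all $x$ and $\epsilon$. Now use (5.1). ∎

We do not know whether Assumption C alone allows $\Psi$ to be chosen independently of $\nu$. The following form of it does.

The *relaxed model* has as actions at $x$ the probability measures $p$ on $A(x)$, and its law of motion is $\int Q(\cdot|x,a)\,p(da)$. With the Kantorovich metric on actions, it again satisfies (i)–(iii).

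**Theorem 5.2.** *Suppose that the relaxed model satisfies Assumption C and that Slater's condition holds. Then for every $\epsilon>0$ there is one $(k+1)$-s.m. policy $\Psi$ of the original model that satisfies* (5.3) *for all $\nu$.*

**Proof.** *Step 1: an invariant measure.* For costs linear in $p$, the two models have the same functions $v_T$. Also, $a\mapsto\delta_a$ carries $P^{(0)}$ into its relaxed counterpart. Hence (5.2) holds in both models. With $g$ as in (5.4), Lemma 4.2 gives $\delta>0$ and a pair $(\nu_0,\pi)$ under which each $\varphi_i=g_i+3\delta$ has a corrector of size $B$.

Let $\mu=m(dx)\Phi(da|x)\in P^{(0)}$ be a weak limit point of the measures $\mu_\beta$ of this pair as $\beta\uparrow1$. Let $P$ be the transition operator of $\Phi$. Since $m$ is invariant, $P$ is a contraction of $L^2(m)$. Put $\bar\varphi_i(x)=\int\varphi_i(x,a)\,\Phi(da|x)$.

Inequality (3.4) did not use $|g|\le1$. For continuous $w\ge0$ it passes to the limit, giving
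$$\langle\bar\varphi_i,w^2\rangle\le2B\|w\|D(w),\qquad D(w)^2=\iint\big(w(y)-w(x)\big)^2Q(dy|x,a)\,\mu(d(x,a)).\tag{5.5}$$
Both sides are continuous on $L^2(m)$, so (5.5) holds for all $w\ge0$ in $L^2(m)$.

*Step 2: approximate Poisson equations.* Let $\varphi_i^*$ be the orthogonal projection of $\bar\varphi_i$ onto $\ker(I-P)$. Then $D(\varphi_i^*)^2=2\langle\varphi_i^*,(I-P)\varphi_i^*\rangle=0$. So $w=\sqrt{(\varphi_i^*)^+}$ satisfies $D(w)=0$ and $Pw^2=w^2$. By (5.5),
$$\|(\varphi_i^*)^+\|^2=\langle\varphi_i^*,w^2\rangle=\langle\bar\varphi_i,w^2\rangle\le0.$$
Thus $\varphi_i^*\le0$. By the mean ergodic theorem, $\bar\varphi_i-\varphi_i^*$ lies in the closure of the range of $I-P$. As $C(S)$ is dense in $L^2(m)$, there are $h_0,\dots,h_k\in C(S)$ such that the continuous function
$$F(x,p)=\sum_{i=0}^k\Big(\int(\varphi_i+Qh_i)(x,a)\,p(da)-h_i(x)\Big)^+$$
satisfies $\int F(x,\Phi(\cdot|x))\,m(dx)<\delta$.

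*Step 3: inequalities at every state.* The image of $m$ under $x\mapsto(x,\Phi(\cdot|x))$ belongs to the set $P^{(0)}$ of the relaxed model. Write $v_T=v_T(\cdot\,;F-\delta)$ in that model. By (5.2) and compactness, there is $N$ with $\min_{1\le T\le N}v_T<0$ on $S$. Put $h=\min_{0\le T<N}v_T$. Then
$$\min_p\Big\{F(x,p)-\delta+\int Qh(x,a)\,p(da)\Big\}\le\min_{1\le T\le N}v_T(x)\le h(x).$$
A Borel minimizer $\Phi'$ therefore satisfies, for all $x$ and $i$,
$$\int\big(g_i+Q(h_i+h)\big)(x,a)\,\Phi'(da|x)\le(h_i+h)(x)-2\delta.$$
After adding a constant to make the integrands nonnegative, Lemma 3.2 gives a $(k+1)$-s.m. policy $\Psi$ satisfying the same inequalities with $\delta$ in place of $2\delta$.

Under $\Psi$ and any $\nu$, the process $\Sigma_T(g_i)+\delta T$ is at most a constant plus a martingale with bounded increments. Hence $\limsup_T\Sigma_T(g_i)/T\le-\delta$ almost surely, which gives (5.3). ∎

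## 6. Examples

**Example 6.1 (scope).** Both the original and the relaxed model satisfy Assumption C in each of the following cases.

(1) Every stationary policy is one-ergodic and satisfies Doeblin's condition, as in [9]. The policy obtained from a maximizer in (5.1) then earns $\rho(h)$ from every state.

(2) The model is finite and communicating, as in [14].

(3) $S=\mathbb R/\mathbb Z$, $A=\{-1,1\}$, and the next state is $x+a\omega$ with $\omega$ irrational. From $x$ one can steer arbitrarily close to any $y$ and then copy a policy started at $y$. The distance between the two paths stays constant, so $J(x;h)\ge J(y;h)$. Here every stationary policy has uncountably many disjoint absorbing sets, so none satisfies Doeblin's condition.

**Example 6.2 (some hypothesis is needed).** We construct a model satisfying (i)–(iv), with $k=1$, in which Problem (A) has value $\frac12$ but every feasible stationary pair has reward $0$.

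Let $S=\{0,1,\dots,\infty\}^2$ and $A=\{\text{wait},\text{go}\}$. Take positive integers $L_n\to\infty$, and set $L_\infty=\infty$. From $(n,j)$ with $j\ge1$, both actions lead to $(n,j-1)$. At $(n,0)$, "wait" leaves the state unchanged and "go" leads to $(n+1,L_n)$. Put $r=c_1=1\{j\ge1\}$ and $\alpha_1=\frac12$. Thus stage $n$ consists of $G_n\ge1$ steps at $(n,0)$, followed by $L_n$ rewarded steps.

For $s\ge1$ put
$$q_s=2+\lfloor\log\log(s+2)\rfloor,\qquad\ell_1=1,\qquad\ell_{s+1}=q_s\ell_s,\qquad t_s=q_s^2\ell_s.$$
Divide the stages into consecutive groups. Group $s$ has $q_s^2$ stages, each with $L_n=\ell_s$. Then $t_{s+1}/t_s\to\infty$ and $\ell_{s+1}/t_s\to0$. Starting at $(0,0)$ and taking $G_n=L_n$ gives the limiting average $\frac12$, which is optimal because $r=c_1$.

Now fix a stationary policy and an initial state. Let $E$ be the event that the running average has a positive lower limit and an upper limit at most $\frac12$. It suffices to show $P(E)=0$. If a coordinate of the initial state is infinite, or some waiting time is infinite, the average tends to $0$ or $1$. Otherwise the $G_n$ are independent, with $P(G_n>i)=p_n^i$.

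Let $W_s$ be the sum of the $G_n$ in group $s$. Looking at the ends of the groups, we see that on $E$ there is an integer $C$ with $t_s/2\le W_s\le Ct_s$ for all large $s$. If $P(E)>0$, the second Borel–Cantelli lemma gives, for some fixed $C$,
$$\sum_sP\big(W_s\notin[t_s/2,\,Ct_s]\big)<\infty.\tag{6.1}$$
So for large $s$, some stage $n$ of group $s$ has $p_n^{\ell_s/4}\ge P(G_n\ge\ell_s/2)\ge1/(2q_s^2)$. It follows that, for large $s$,
$$P(W_s>Ct_s)\ge p_n^{Ct_s}\ge(2q_s^2)^{-4Cq_s^2}\ge1/s.$$
This contradicts (6.1).

The same example shows that the continuity in (ii) cannot be dropped. Add an isolated absorbing state with $r=1$ and $c_1=0$. Make it reachable by a new action, admissible only at states with an infinite coordinate. The set $\Gamma$ remains compact. For $g=(\frac13-r,\,c_1-\frac12)$, condition (b) of Theorem 4.1 now holds at every state: at finite states take $G_n=\lceil3L_n/2\rceil$. But (c) fails for $\nu=\delta_{(0,0)}$.

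**Example 6.3 (sharpness).**

(1) *The number $k+1$.* Take one state, $A=\{0,\dots,k\}$, $r=1\{a=0\}$, $c_i=1\{a\ne i\}$ and $\alpha_i=k/(k+1)$. Slater's condition holds and $\rho^*=1/(k+1)$. A feasible stationary policy must use all of the actions $1,\dots,k$. So a feasible $k$-s.m. policy earns $0$.

(2) *The loss $\epsilon$* (compare [14]). Take $S=A=\{0,1\}$ with next state $a$, and let $r=(1+x)1\{a=x\}$, $c_1=x$, $\alpha_1=\frac12$. Then $\rho^*=\frac32$. Attaining it requires spending half of the time in each state while switching with frequency zero. No stationary policy does this.

(3) *The order $\sqrt\gamma$ for the policy $\Phi$ in Theorem 3.1.* Let $X_t$ be an uncontrolled simple random walk on $\mathbb Z$ started at $0$, with $A=\{-1,1\}$ and $g(x,a)=a$. Let $\Delta_0$ be a fair sign and $\Delta_t=X_t-X_{t-1}$ for $t\ge1$. Then $V_0=1$, $V_t=1+X_t-X_{t-1}$ is a corrector of size $2$.

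Here $m(x)$ is proportional to $z^{|x|}$, where $0<z<1$ and $\beta=2z/(1+z^2)$. For $x\ne0$ we have $\mu_\beta(x,\pm1)=\beta m(x\mp1)/2$, so the mean action under $\Phi$ is $\operatorname{sign}(x)\sqrt{1-\beta^2}$. The fraction of time that the walk is positive has upper limit $1$ almost surely. Hence, almost surely under $\Phi$,
$$\limsup_T\frac{\Sigma_T(g)}T=\sqrt{1-\beta^2}\sim\sqrt{2\gamma}\qquad(\gamma\to0).$$
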